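# The Exact Price of Sketching Mixture Models without Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when random Fourier sketches of separated mixtures need importance sampling to satisfy the Restricted Isometry Property (RIP), and what it costs to do without it. For radial kernels and weights, and under an explicit tail condition, the restricted isometry constant is asymptotically equal to the contribution of the single worst frequency. For mixtures of $k\le d^{O(1)}$ Gaussians in dimension $d\to\infty$ and a bandwidth $s$ of order $d^{1/4}$, this gives a sharp threshold. Unweighted features have the RIP with constant $\tau$ above, and not below, the sketch size
$$(1+o(1))\,\tau^{-1}\exp\Big(\big(\sqrt{\log kd}+\sqrt d/s^2\big)^2\Big).$$
Earlier bounds in this regime, which Belhadji and Gribonval left open, were exponential in $\sqrt d$. We also find a distinct threshold for the lower RIP inequality, and the limit law of the RIP constant for Matérn kernels. Finally, when $k$ and $d$ are polynomially related, the critical separation for a RIP of polynomial size is $(d\log k)^{1/4}$ without importance sampling and $\sqrt{\log k}$ with it.

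## 1. Introduction

Compressive learning replaces a dataset by one vector of generalized moments and estimates a model from that vector alone (Gribonval et al., 2021a). For mixture models, the moments are usually samples of the characteristic function $\hat\pi$ of the data distribution $\pi$. Let $\kappa$ be a shift-invariant kernel on $\mathbb R^d$ with spectral probability density $\hat\kappa$. Let $w>0$ be a *weight function* such that $\Lambda=w^2\hat\kappa$ is also a probability density. Independent frequencies $\omega_1,\dots,\omega_m\sim\Lambda$ define the *sketching operator*
$$\mathcal A\pi:=\frac1{\sqrt m}\Big(\frac{\hat\pi(\omega_j)}{w(\omega_j)}\Big)_{j\le m}.\tag{1}$$
The choice $w\equiv1$ gives the plain random Fourier features of Rahimi and Recht (2007). Any other choice is a form of importance sampling.

Guarantees for such operators rest on the RIP with respect to the maximum mean discrepancy $\|\nu\|_\kappa^2=\int|\hat\nu|^2\hat\kappa$:
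$$(1-\delta)\|\pi-\pi'\|_\kappa^2\le\|\mathcal A\pi-\mathcal A\pi'\|_2^2\le(1+\delta)\|\pi-\pi'\|_\kappa^2\qquad\text{for all }\pi,\pi'\in\mathfrak G_k.\tag{2}$$
Here $\mathfrak G_k$ is a set of mixtures with $k$ separated components. Throughout, $\delta$ denotes the smallest constant for which (2) holds.

Gribonval et al. (2021b) proved (2) with about $k^2d$ frequencies. For mixtures of Diracs they needed a weight that grows at infinity, although experiments succeed without one (Keriven et al., 2017). Belhadji and Gribonval (2024) removed this requirement for the Gaussian kernel. Their work leaves two questions about importance sampling.

1. How does the sketch size depend on the weight function and on the kernel? In particular, is plain sampling always harmless?
2. For mixtures of Gaussians and a kernel of bandwidth $s$, the known bounds contain a power of $(1+2/s^2)^{d/2}$. Yet the relevant variance stays bounded down to $s\asymp d^{1/4}$. What is the sketch size in this intermediate regime?

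We answer both for radial kernels and weights, by computing $\delta$ asymptotically.

- **One frequency determines the RIP constant** (Theorem 2). Under a tail condition, and in suitable coordinates,
$$\delta\approx\frac km\max_{j\le m}\psi(\omega_j)|\omega_j|^2,\tag{3}$$
where $\psi$ is an explicit likelihood ratio.
- **The intermediate regime has a sharp threshold** (Theorem 4). For mixtures of Gaussians with $w\equiv1$ and $s^2=\sqrt d/\beta$, we have $\delta=m_*/m+o(1)$ when $m$ is of order
$$m_*:=\exp\Big(\big(\sqrt{\log kd}+\beta\big)^2\Big)=kd\;e^{2\beta\sqrt{\log kd}+\beta^2}.\tag{4}$$
- **The two inequalities in (2) have different thresholds** (Theorems 5 and 6). They can differ by a power of $kd$.
- **Importance sampling changes the critical separation** (Theorem 8), from $(d\log k)^{1/4}$ to $\sqrt{\log k}$. No choice of frequencies and weights improves on the second order.

The proof separates the frequencies into light and heavy ones. The light ones form an approximate isometry. We deduce this from a theorem of Brugiapaglia et al. (2021), which follows the approach of Rudelson and Vershynin (2008), and the near-linear dependence on $k$ comes from there. The heavy ones are then analyzed without losing a constant factor.

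Two ideas from other areas guided this work. The largest eigenvalue of a heavy-tailed random matrix is governed by its largest entry or row (Soshnikov, 2004; Auffinger et al., 2009; Tikhomirov, 2018), while the smallest is insensitive to tails (Koltchinskii and Mendelson, 2015). Importance sampling of one integral needs a sample size close to the exponential of a Kullback–Leibler divergence (Chatterjee and Diaconis, 2018). Our results are counterparts of these facts that hold uniformly over a mixture model.

Section 2 sets up the model and reviews earlier guarantees. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2. Main tools

### 2.1 Sketching as importance sampling

Let $\pi_0$ be a probability distribution on $\mathbb R^d$, and let $\pi_\theta$ be its translate by $\theta$. To a difference of mixtures $\nu=\sum_ia_i\pi_{\theta_i}$ we attach the function $f(\omega)=\sum_ia_ie^{\imath\langle\omega,\theta_i\rangle}$. Following Belhadji and Gribonval (2024), put
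$$\psi(\omega):=\frac{|\hat\pi_0(\omega)|^2}{w(\omega)^2\,\|\pi_0\|_\kappa^2}.$$
Then $P:=\psi\Lambda$ is a probability distribution that does not depend on $w$, and
$$\frac{\|\mathcal A\nu\|_2^2}{\|\nu\|_\kappa^2}=\frac{Q(f)}{\|f\|^2},\qquad Q(f):=\frac1m\sum_{j=1}^m\psi(\omega_j)|f(\omega_j)|^2,\qquad\|f\|^2:=\int|f|^2\,dP.\tag{5}$$
Thus $Q$ is an importance sampling estimator with target $P$, proposal $\Lambda$ and likelihood ratio $\psi$. The characteristic function of $P$ is the *normalized kernel* $\bar\kappa$.

**Standing assumption.** After a linear change of coordinates on $\theta$, and the dual change on $\omega$:

- $P$ is the law of $\sqrt S\,\xi$, where $\xi\sim\mathcal N(0,I_d)$ and $S>0$ is an independent scalar with $\mathbb ES=1$;
- $\Lambda$ is rotation invariant.

We work in these coordinates and write $|\cdot|$ for the Euclidean norm. The first condition says that $\bar\kappa(x)=\mathbb Ee^{-S|x|^2/2}$. By Schoenberg's theorem it covers, up to scale, every twice differentiable radial profile that vanishes at infinity and is positive definite in all dimensions. Constants $C$ depend only on the law of $S$ and on their subscripts.

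**Example 1 (mixtures of Gaussians).** Let $\pi_0=\mathcal N(0,\Sigma)$ and $\kappa(x)=\exp(-x^\top\Sigma^{-1}x/2s^2)$. In the coordinates $\Sigma^{-1/2}\theta/\sqrt{2+s^2}$ we have $S=1$. For $w\equiv1$,
$$\Lambda=\mathcal N\big(0,(1+2/s^2)I_d\big),\qquad\psi(\omega)=(1+2/s^2)^{d/2}e^{-|\omega|^2/(2+s^2)},\tag{6}$$
and we set $\beta:=\sqrt d/s^2$. The weight $w_0:=|\hat\pi_0|/\|\pi_0\|_\kappa$, which Belhadji and Gribonval use in their variance bounds, gives $\psi\equiv1$.

**Example 2 (mixtures of Diracs).** If $\pi_0$ is a point mass, then $\bar\kappa=\kappa$ and $\psi=w^{-2}$. The Gaussian kernel has $S=1$. The Matérn kernel of smoothness $\alpha>1$ has $S=(\alpha-1)/G_\alpha$, where $G_\alpha$ is a Gamma variable of shape $\alpha$ and scale one.

### 2.2 Separated mixture model and kernel coherence

The model $\mathfrak G_k$ consists of the mixtures of at most $k$ translates of $\pi_0$ whose centers lie in the ball of radius $R\ge1$ and are at least $\Delta$ apart. In Example 1, a Mahalanobis separation of $2\epsilon$ between the means corresponds to $\Delta=2\epsilon/\sqrt{2+s^2}$.

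Let $\mathcal F$ be the set of functions $f/\|f\|$ attached to nonzero differences of elements of $\mathfrak G_k$. It represents the normalized secant set. We write
$$\lambda_-:=\inf_{f\in\mathcal F}Q(f),\qquad\lambda_+:=\sup_{f\in\mathcal F}Q(f),\qquad\text{so that}\qquad\delta=\max(1-\lambda_-,\lambda_+-1).$$
Coherence is measured by
$$\mu:=\sup_{|x|\ge\Delta/2-1}\max\big(\bar\kappa(x),\,|\nabla\bar\kappa(x)|,\,\|\nabla^2\bar\kappa(x)\|_{\rm op}\big).$$
For $S=1$ we have $\mu\le Ce^{-\Delta^2/20}$. For Matérn kernels, $\mu$ decays exponentially in $\Delta$.

The next lemma is a form of the dipole decomposition of Gribonval et al. (2021b), with the leading constant tracked. Let $\mathcal G$ consist of the functions $e^{\imath\langle\omega,\theta\rangle}$ and $\langle\omega,v\rangle e^{\imath\langle\omega,\theta\rangle}$, for $|\theta|\le R$ and $|v|=1$.

**Lemma 1.** *There is a constant $C_0$ with the following property. Put $c:=C_0k\mu$, assume $c\le1/2$, and let $f\in\mathcal F$.*

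*(a) We have $f=\int_{\mathcal G}g\,d\sigma(g)$ for a complex measure $\sigma$ of total variation at most $C\sqrt k$.*

*(b) For each $\eta>0$ there is a matrix $V\succeq0$ of trace at most one such that, for all $\omega$,*
$$|f(\omega)|^2\le k\Big(\frac{1+\eta}{1-c}\,\omega^\top V\omega+C_\eta\Big).\tag{7}$$

Exact asymptotics will be stated in the following regime.

**Definition (high-dimensional regime).** The law of $S$ is fixed, $d\to\infty$, and
$$k,R\le d^{O(1)},\qquad R\ge3\Delta,\qquad\Delta\ge8\sqrt{\log k},\qquad\Delta\to\infty,\qquad k\mu\to0.$$
For $S=1$ the last condition follows from the others. If moreover $k\to\infty$, the separation assumed by Belhadji and Gribonval (2024) implies the last three conditions.

### 2.3 Existing results and their limitations

In Example 1 with $w\equiv1$, the sketch sizes of Gribonval et al. (2021b) and of Belhadji and Gribonval (2024) contain a power of $\sup\psi=(1+2/s^2)^{d/2}$. They are polynomial only if $s^2\gtrsim d/\log kd$. For polynomially related $k$ and $d$, this forces a separation $\epsilon\gtrsim\sqrt d$.

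The variance of $\psi$ under $\Lambda$ is
$$V_\psi=\Big(1+\frac4{s^4+4s^2}\Big)^{d/2}-1,$$
which is bounded exactly when $s^2\gtrsim\sqrt d$. Belhadji and Gribonval proposed to exploit the gap between $V_\psi$ and $\sup\psi$. They conjectured that
$$\mathbb P(\psi(\omega)-1>u)\le\exp\Big(-\frac{u^2}{2(V_\psi+\sqrt{V_\psi}\,u)}\Big)\tag{8}$$
on a range of $u$ to be determined. Their lower bounds concern variances and show the limits of particular proofs. They do not give a necessary sketch size.

Several neighboring problems have been studied. Avron et al. (2017) showed that plain Fourier features can be suboptimal for approximating one kernel matrix. Poon et al. (2023) recover a fixed mixture from a number of features linear in $k$. Dutta and Dutta (2026) treat pairwise Gaussian kernel distances on manifolds, which corresponds to $k=1$. A recent preprint (arXiv:2612.50511) treats the same problem for Gaussian scale mixtures, and shows that polynomial tails force a polynomial dependence on the failure probability. None of these works determines $\delta$ on a mixture model.

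## 3. Main results

### 3.1 One frequency determines the RIP constant

Put $\rho(\omega):=(1+|\omega|^2/d)^{1/2}$. Given $T,W\ge1$, call a frequency *light* if $\psi(\omega)\rho(\omega)^2\le T$ and $|\omega|\le W$, and *heavy* otherwise. Define
$$h(T,W):=\int_{\text{heavy}}\rho^2\,dP,\qquad M:=\frac km\max_{j\le m}\psi(\omega_j)|\omega_j|^2.$$

**Theorem 2.** *For every $\eta\in(0,1)$ there is $C_\eta\ge1/\eta$ such that the following holds. Assume that $c\le1/2$, that $m\ge3$, and that some $T,W\ge1$ satisfy*
$$m\ge C_\eta\,kd\,T\log^4(mRW)\qquad\text{and}\qquad k\,h(T,W)\le1/C_\eta.\tag{9}$$
*Then, with probability at least $1-\eta$,*
$$\lambda_-\ge1-\eta\qquad\text{and}\qquad\lambda_+\le1+\eta+\frac{1+\eta}{1-c}\,M.\tag{10}$$
*If also $R\ge3\Delta$ and $k\le2^{d-1}$, then on the same event*
$$\lambda_+\ge1-\eta+\frac M{1+c}.\tag{11}$$
*Finally, $\mathbb P(M>\eta)\le kd\,h(T,W)/\eta$.*

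The approximation $\delta\approx M$ only needs $kh$ to be small, whereas the last assertion makes $M$ small once $kd\,h$ is. This factor $d$ leaves room to follow $\delta$ through its transition.

The theorem also identifies a good weight. If $\hat\pi_0$ does not vanish, the choice $w^2=w_0^2\rho^2/2$ gives $\psi\rho^2\equiv2$ and $M\le2kd/m$. If $S$ has a moment of order greater than one, we may then take $T=2$ and $W$ polynomial in $kd$, so that $C_\eta kd\log^4(mR)$ frequencies suffice. Conversely, when $R\ge3\Delta$ and $k\le2^{d-1}$, every weight needs $m\ge kd/2$ (Lemma 10). The price of plain sampling is therefore measured against $kd$.

### 3.2 The case of a mixture of Gaussians

We begin with a bound that holds for all $k$, $d$ and $s$.

**Theorem 3.** *In Example 1, assume $c\le1/2$ and take $w\equiv1$. For $\eta\in(0,1)$, we have $\delta\le\eta$ with probability at least $1-\eta$ whenever $m\ge3$ and*
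$$\sqrt{\log m}\ \ge\ \sqrt{\log\big(C'_\eta\,kd\log^5(mR)\big)}+\beta.\tag{12}$$
*For $w=w_0$, the same holds with $\beta$ replaced by $0$.*

In the intermediate regime, the expression in (12) becomes exact once its logarithmic factor is removed.

**Theorem 4 (sharp threshold).** *Consider Example 1 in the high-dimensional regime, with $w\equiv1$ and $s^2=\sqrt d/\beta$ for a fixed $\beta>0$. Define $m_*$ by (4). If $m/m_*\to x\in(0,\infty)$, then*
$$\delta\longrightarrow1/x\quad\text{in probability.}$$
*Moreover, for each $\tau\in(0,1)$,*
$$\mathbb P(\delta\le\tau)\longrightarrow\begin{cases}1&\text{if }\liminf m/m_*>1/\tau,\\0&\text{if }\limsup m/m_*<1/\tau.\end{cases}$$

The threshold does not depend on $R$. It is of order $(kd)^{1+o(1)}$, which confirms the improvement that Belhadji and Gribonval expected. It also exceeds $kd$ by more than any power of $\log kd$, so plain sampling has a real cost.

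The conjecture (8) does not describe the tail of $\psi$. For fixed $\beta$, equation (20) below shows that $\psi(\omega)$ converges in law to $e^{\sqrt2\beta N-\beta^2}$ with $N$ standard normal, while $V_\psi\to e^{2\beta^2}-1$. A lognormal tail eventually exceeds every exponential tail. Hence (8) fails at some fixed $u=u(\beta)$ for all large $d$.

At slightly smaller bandwidths the cost becomes polynomial, and the two inequalities in (2) have different thresholds. Let $\Phi$ be the standard normal distribution function.

**Theorem 5 (three phases).** *Consider Example 1 in the high-dimensional regime, with $w\equiv1$. Suppose that $\beta/\sqrt{\log kd}\to\gamma\in(0,\infty)$ and $\log m/\log kd\to a\in(0,\infty)$. Then*
$$\lambda_-=\Phi\Big(\frac{\log(m/kd)-\beta^2}{\sqrt2\,\beta}\Big)+o_{\mathbb P}(1),\tag{13}$$
*and the following limits hold in probability.*

| Sketch size exponent | Behavior |
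|---|---|
| $a<1+\gamma^2$ | $\lambda_-\to0$ |
| $1+\gamma^2<a<(1+\gamma)^2$ | $\lambda_-\to1$ and $\lambda_+\to\infty$ |
| $a>(1+\gamma)^2$ | $\delta\to0$ |

Here $\beta^2=\mathrm{KL}(P\|\Lambda)+o(1)$. The lower inequality, which controls the stability of decoding, thus sets in at about $kd\,e^{\mathrm{KL}(P\|\Lambda)}$ frequencies. This is the Chatterjee–Diaconis sample size multiplied by the number of parameters.

### 3.3 The case of a mixture of Diracs

For Diracs, plain sampling has $\psi\equiv1$, and only the tail of $|\omega|$ matters.

**Theorem 6.** *Consider Example 2 in the high-dimensional regime, with $w\equiv1$.*

*(a) For every law of $S$, we have $\lambda_-\ge1-o_{\mathbb P}(1)$ as soon as $m\ge kd\log^5d$.*

*(b) For the Matérn kernel of smoothness $\alpha>1$, suppose that $m/(kd)^{\alpha/(\alpha-1)}\to x\in[0,\infty)$. If $x=0$, then $\mathbb P(\delta<1)\to0$. If $x>0$, then for every $\tau>0$,*
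$$\mathbb P(\delta\le\tau)\longrightarrow\exp\Big(-\frac{(\alpha-1)^\alpha}{\Gamma(\alpha+1)}\,x^{1-\alpha}\tau^{-\alpha}\Big).$$

For instance, with $\alpha=3/2$ the RIP needs of order $(kd)^3$ plain frequencies, while $kd$ weighted ones suffice up to logarithms. The lower inequality is unaffected. This is consistent with the empirical success of unweighted compressive clustering.

### 3.4 Lower bounds and the critical separation

One might try to handle a smaller separation by reducing the bandwidth, or by giving up the coherence assumption. The next result limits both options. It makes no assumption on $c$.

**Proposition 7.** *Consider Example 1.*

*(a) If $w\equiv1$, then $\mathbb E\sqrt{\lambda_-}\le\sqrt{6m}\,\exp\big(-d/(4(1+s^2)^2)\big)$.*

*(b) For every $A\ge1$ there are $a>0$ and $k_0$ such that the following holds when*
$$k\ge k_0,\qquad d\ge\log^4k,\qquad R\ge\sqrt{\log k},\qquad\Delta^2\le a\log k.$$
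*Every operator of the form (1), with arbitrary frequencies and weights, that satisfies $0<\lambda_+\le A\lambda_-$ has $m\ge k^A$.*

**Theorem 8 (critical separation).** *Consider Example 1 with means separated by $2\epsilon$. Let $k\to\infty$, with $\log d\asymp\log k$ and $\sqrt{\log k}\le R\le k^{O(1)}$. Fix $\tau\in(0,1)$.*

1. *If $\epsilon\ge b\,(d\log k)^{1/4}$ for a fixed $b>0$, there are a bandwidth and a size $m=k^{O(1)}$ for which plain sampling gives $\delta\to0$ in probability.*
2. *If $\epsilon=o((d\log k)^{1/4})$, plain sampling gives $\mathbb P(\delta\le\tau)\to0$ for every choice of bandwidth and every $m=k^{O(1)}$.*
3. *If $\epsilon\ge7\sqrt{\log k}$, the weight $w_0$ with $s=1$ and $m=\lceil kd\log^6k\rceil$ gives $\delta\to0$ in probability.*
4. *If $\epsilon=o(\sqrt{\log k})$ and $m=k^{O(1)}$, then for large $k$ no bandwidth, frequencies and weights give $\delta\le\tau$.*

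## 4. Conclusion

The cost of plain sampling is set by the upper tail of one scalar, $\psi(\omega)|\omega|^2$. When this tail is heavy, its sample maximum gives the RIP constant to first order. For mixtures of Diracs, weights are needed only for the upper inequality. For mixtures of Gaussians at small bandwidth they are needed for both, and they change the order of the attainable separation.

These results have three limits. The exact asymptotics assume $k\le d^{O(1)}$, and the error terms in our proofs decay slowly. The frequencies in the positive results are independent, so structured sketches are not covered. Finally, the RIP compares exact sketches. In Example 1 the signal has size $\|\pi_0\|_\kappa=(1+2/s^2)^{-d/4}$, so Theorem 8 does not imply that polynomially many data points suffice for learning at these separations.

## Appendix A. Proofs

We write $n:=kd$ and $\psi_j:=\psi(\omega_j)$. We use the bounds of Laurent and Massart (2000) in the form
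$$\mathbb P\big(|\xi|^2\le d-2\sqrt{dt}\big)\le e^{-t},\qquad\mathbb P\big(|\xi|^2\ge2d+3t\big)\le e^{-t}.\tag{14}$$

### A.1 Proof of Lemma 1

Let $q(r):=2(1-\bar\kappa(x))$ for $|x|=r$. By the standing assumption, $q$ is increasing, and $q(r)/r^2$ is decreasing with limit one at $r=0$.

Let $f$ come from $\pi-\pi'$. Pair a center of $\pi$ with a center of $\pi'$ if their distance is less than $\Delta/2$. Each center belongs to at most one pair. The pairs and the unpaired centers form at most $2k$ groups, of which at most $k$ are pairs. Centers in different groups are at least $\Delta/2$ apart.

Accordingly $f=\sum_if_i$, where $f_i=f_i^{\rm e}+f_i^{\rm o}$ and
$$f_i^{\rm e}=a_i\cos(\langle\omega,y_i\rangle/2)\,e^{\imath\langle\omega,\theta_i\rangle},\qquad f_i^{\rm o}=\imath b_i\sin(\langle\omega,y_i\rangle/2)\,e^{\imath\langle\omega,\theta_i\rangle}.$$
Here $a_i,b_i$ are real, the centers of the group are $\theta_i\pm y_i/2$, and $y_i=0$ for an unpaired center. We have $|f_i|^2=|f_i^{\rm e}|^2+|f_i^{\rm o}|^2$ and
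$$\|f_i^{\rm e}\|^2=a_i^2\,\frac{1+\bar\kappa(y_i)}2\ge\frac{a_i^2}2,\qquad\|f_i^{\rm o}\|^2=\frac{b_i^2\,q(|y_i|)}4.\tag{15}$$

The function $f_i^{\rm e}$ is a combination of exponentials of total mass $|a_i|$. If $|y_i|\ge1$, the same holds for $f_i^{\rm o}$, with mass $|b_i|$. If $|y_i|<1$, we write
$$f_i^{\rm o}=\frac{\imath b_i}2\int_{-1/2}^{1/2}\langle\omega,y_i\rangle\,e^{\imath\langle\omega,\theta_i+ty_i\rangle}\,dt,$$
which has mass $|b_i||y_i|/2$. By (15), each $f_i$ is therefore an integral over $\mathcal G$ of mass at most $C\|f_i\|$. It uses only locations within $1/2$ of the centers of its group.

The inner product of two elements of $\mathcal G$ is, up to a phase, a derivative of $\bar\kappa$ of order at most two, evaluated at the difference of their locations. Thus $|\langle f_i,f_j\rangle|\le C\mu\|f_i\|\|f_j\|$ for $i\ne j$. For a suitable $C_0$,
$$\Big|\|f\|^2-\sum_i\|f_i\|^2\Big|\le c\sum_i\|f_i\|^2.\tag{16}$$
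Hence $\sum_i\|f_i\|^2\le1/(1-c)\le2$, and (a) follows by the Cauchy–Schwarz inequality.

For (b), choose $r_\eta>0$ such that $q(r)\ge r^2/(1+\eta)$ on $[0,r_\eta]$. With $v_i=y_i/|y_i|$,
$$|f_i^{\rm o}(\omega)|^2\le\|f_i^{\rm o}\|^2\,\frac{\min(\langle\omega,y_i\rangle^2,4)}{q(|y_i|)}\le\|f_i^{\rm o}\|^2\Big((1+\eta)\langle\omega,v_i\rangle^2+\frac4{q(r_\eta)}\Big).\tag{17}$$
At most $k$ of the $f_i^{\rm o}$ are nonzero, and $(\sum_i|f_i^{\rm e}|)^2\le8k$. Therefore
$$|f|^2\le(1+\eta)\,k\sum_i|f_i^{\rm o}|^2+8(1+1/\eta)\,k.$$
Take $V=(1-c)\sum_i\|f_i^{\rm o}\|^2v_iv_i^\top$ and rename $\eta$. ∎

We record a variant of (16). Let $\|\cdot\|_{[u]}$ be the norm of $L^2(\mathcal N(0,uI_d))$. Rescaling all centers by $\sqrt u$ does not change the groups. The case $S=1$ of the argument thus gives, for all $u\ge1/2$,
$$\Big|\|f\|_{[u]}^2-\sum_i\|f_i\|_{[u]}^2\Big|\le Cke^{-\Delta^2/40}\sum_i\|f_i\|_{[u]}^2.\tag{18}$$
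The factor $ke^{-\Delta^2/40}$ tends to zero in the high-dimensional regime.

### A.2 The light frequencies

We use the following published result.

**Theorem (Brugiapaglia et al., 2021, Theorem 1.1).** *There are absolute constants $\varepsilon_0,c_0,c_1>0$ such that the following holds. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^N$ whose coordinates are bounded by $K$ in modulus. Let $\mathcal T\subset\{z:\|z\|_1\le\sqrt r\}$ and $\varepsilon\in(0,\varepsilon_0)$. If*
$$m\ge c_0K^2\varepsilon^{-2}r\log(eN)\log^2(rK^2/\varepsilon),$$
*then with probability at least $1-2\exp(-\varepsilon^2m/(rK^2))$,*
$$\sup_{z\in\mathcal T}\Big|\frac1m\sum_j|\langle z,X_j\rangle|^2-\mathbb E|\langle z,X\rangle|^2\Big|\le c_1\varepsilon\Big(1+\sup_{z\in\mathcal T}\mathbb E|\langle z,X\rangle|^2\Big).$$

A direct application would lose a factor $d$, because $\langle\omega,v\rangle$ can be of order $\sqrt d$. We clip it first.

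**Proposition 9.** *Assume $c\le1/2$, and let $T,W\ge1$ and $\eta\in(0,1)$. Let $(\omega_j,p_j)$ be independent copies of a pair $(\omega,p)$ with $p\ge0$, such that:*

- *given $(|\omega|,p)$, the direction of $\omega$ is uniform;*
- *$\mathbb E[p\,F(\omega)]\le\int F\,dP$ for every $F\ge0$;*
- *$p\,\rho(\omega)^2\le T$, and $p=0$ when $|\omega|>W$.*

*If $m\ge3$ and $m\ge C\eta^{-2}nT\log^4(mRW)$, then with probability at least $1-10/m$,*
$$\sup_{f\in\mathcal F}\Big|\frac1m\sum_jp_j|f(\omega_j)|^2-\mathbb E\,p|f(\omega)|^2\Big|\le\eta.$$

*Proof.* Write $\|F\|_m^2=m^{-1}\sum_jp_j|F(\omega_j)|^2$ and $\|F\|_*^2=\mathbb E\,p|F(\omega)|^2$. Put $\ell=\log(mRW)$ and $B=\sqrt{2\log m}$. Let $\chi$ be the projection of $\mathbb R$ onto $[-B,B]$.

Take nets of mesh $1/(mW^2)$ in the ball of radius $R$ and in the unit sphere. For $g\in\mathcal G$, round its parameters to net points $\theta',v'$. According to the type of $g$, set
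$$\tilde g=e^{\imath\langle\omega,\theta'\rangle}\qquad\text{or}\qquad\tilde g=\rho\,\chi(\langle\omega,v'\rangle/\rho)\,e^{\imath\langle\omega,\theta'\rangle}.$$
There are $N$ such functions, with $\log N\le Cd\ell$. For $|\omega|\le W$,
$$|g-\tilde g|\le\frac2m+\rho\sqrt{Y_{v'}},\qquad Y_{v'}:=\big(|\langle\omega,v'\rangle|/\rho-B\big)_+^2,$$
where the second term is absent for the first type.

The vector $\omega/\rho$ has uniform direction and norm at most $\sqrt d$. Hence $\mathbb P(|\langle\omega,v'\rangle|/\rho>t)\le2e^{-t^2/2}$, and
$$\mathbb Ee^{Y_{v'}/4}-1\le\int_0^\infty t\,e^{t^2/4}e^{-(B+t)^2/2}\,dt\le\frac2m.$$
It follows that $\mathbb EY_{v'}\le8/m$ and $\mathbb E\exp(\sum_jY_{v'}(\omega_j)/4)\le e^2$. By a union bound, with probability at least $1-8/m$ we have $\sum_jY_{v'}(\omega_j)\le4\log(Nm)$ for every $v'$. On this event, since $p\rho^2\le T$,
$$\|g-\tilde g\|_m+\|g-\tilde g\|_*\le C\sqrt{dT\ell/m}\qquad\text{for all }g\in\mathcal G.$$

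For $f=\int g\,d\sigma$ as in Lemma 1(a), put $\tilde f=\int\tilde g\,d\sigma$. By Minkowski's inequality and the assumption on $m$, both seminorms of $f-\tilde f$ are at most $\eta/20$. In particular $\|\tilde f\|_*\le1+\eta/20$.

The function $\tilde f$ is a combination of the $N$ functions $\tilde g$, with coefficients of $\ell^1$ norm at most $C\sqrt k$. Apply the quoted theorem to $X=(\sqrt p\,\tilde g(\omega))_{\tilde g}$, with $K^2=2T\log m$, $r=Ck$, and $\varepsilon$ a small multiple of $\eta$. Its hypothesis holds, since $rK^2/\varepsilon\le m$, and its failure probability is at most $2/m$. We obtain $|\|\tilde f\|_m^2-\|\tilde f\|_*^2|\le\eta/2$ for all $f\in\mathcal F$.

All four seminorms of $f$ and $\tilde f$ are then at most $2$. Returning from $\tilde f$ to $f$ adds an error of at most $2\eta/5$. ∎

### A.3 Two families of test functions

**Lemma 10.** *Assume $c\le1/2$, $R\ge3\Delta$ and $k\le2^{d-1}$.*

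*(a) For every $\omega$, we have $\sup_{f\in\mathcal F}|f(\omega)|^2\ge k|\omega|^2/(1+c)$. Hence $\lambda_+\ge M/(1+c)$.*

*(b) There is a real vector space $\mathcal V$ of dimension $n$ whose unit vectors are limits, pointwise and in $L^2(P)$, of elements of $\mathcal F$. Hence $\lambda_-=0$ if $m<n/2$.*

*Proof.* By comparison of volumes, every hyperplane through the origin contains points $\theta_1,\dots,\theta_k$ of norm at most $2\Delta$ with mutual distances greater than $\Delta$.

For (a), let $v=\omega/|\omega|$ and take the hyperplane $v^\perp$. Compare the uniform mixtures on $(\theta_i+tv)_i$ and $(\theta_i)_i$, for small $t>0$. Up to a scalar, the attached function is
$$f=(e^{\imath t\langle\cdot,v\rangle}-1)\sum_ie^{\imath\langle\cdot,\theta_i\rangle}.$$
By (16), $\|f\|^2\le(1+c)kt^2$. On the other hand $|f(\omega)|^2=k^2|e^{\imath t|\omega|}-1|^2$. Let $t\to0$.

For (b), let $\mathcal V$ consist of the functions $\sum_i\imath\langle\omega,v_i\rangle e^{\imath\langle\omega,\theta_i\rangle}$ with $v_i\in\mathbb R^d$. They are the limits of the difference quotients obtained by moving each $\theta_i$ to $\theta_i+tv_i$. The convergence holds in $L^2(P)$ by domination. Vanishing at one frequency imposes two real linear conditions, which gives the last claim. ∎

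### A.4 Proof of Theorem 2

Split $Q=Q_{\rm light}+Q_{\rm heavy}$ according to the type of each frequency.

**Light part.** The set of heavy frequencies is rotation invariant. Averaging (7) over spheres gives $\int_{\rm heavy}|f|^2dP\le Ckh$ for all $f\in\mathcal F$. Apply Proposition 9 with $p=\psi\mathbf 1_{\rm light}$ and accuracy $\eta/4$. If $C_\eta$ is large, then with probability at least $1-\eta/2$,
$$\sup_{f\in\mathcal F}|Q_{\rm light}(f)-1|\le\eta/2.\tag{19}$$
Since $Q_{\rm heavy}\ge0$, this proves the bound on $\lambda_-$.

**Heavy part.** Condition on the norms $|\omega_j|$. They determine the set $J$ of heavy indices, which we may assume is nonempty. Let $D$ be the diagonal matrix with $D_{jj}^2=\psi_j|\omega_j|^2/d$ for $j\in J$. Let $U$ have rows $\sqrt d\,\omega_j/|\omega_j|$ for $j\in J$. These rows are independent and uniform on the sphere of radius $\sqrt d$, and
$$\sum_{j\in J}\psi_j\,\omega_j\omega_j^\top=(DU)^\top DU.$$

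For a standard Gaussian matrix $G$ of the same size as $U$, the Chevet–Gordon inequality (see Halko et al., 2011, Proposition 10.1) states that
$$\mathbb E\|DG\|_{\rm op}\le\sqrt d\,\|D\|_{\rm op}+\|D\|_F.$$
The norms of the rows of $G$ are independent of their directions and have mean at least $d/\sqrt{d+1}$. Jensen's inequality, applied to these norms, gives
$$\mathbb E_U\|DU\|_{\rm op}\le\sqrt{1+1/d}\,\big(\sqrt d\,\|D\|_{\rm op}+\|D\|_F\big)\le\sqrt d\,\|D\|_{\rm op}+2\|D\|_F.$$
Conversely, $\|DU\|_{\rm op}$ is at least the largest norm of a row, which is $\sqrt d\,\|D\|_{\rm op}$. The variables
$$Z:=\sqrt{k/m}\,\big(\|DU\|_{\rm op}-\sqrt d\,\|D\|_{\rm op}\big),\qquad Z':=\frac km\sum_{j\in J}\psi_j$$
are therefore nonnegative. Since $\mathbb E\|D\|_F^2\le mh$, they satisfy $\mathbb EZ\le2\sqrt{kh}$ and $\mathbb EZ'\le kh$.

Now use (7) with $\eta/4$ in place of $\eta$, together with $kd\|D\|_{\rm op}^2/m\le M$. For every $f\in\mathcal F$,
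$$Q_{\rm heavy}(f)\le\frac{1+\eta/4}{1-c}\,(\sqrt M+Z)^2+K_\eta Z'\le\frac{1+\eta}{1-c}\,M+K'_\eta(Z^2+Z'),$$
where $K_\eta,K'_\eta$ depend only on $\eta$ and the law of $S$. If $C_\eta$ in (9) is large, Markov's inequality makes the last term at most $\eta/2$ with probability at least $1-\eta/2$. This proves (10).

**Lower bound on $\lambda_+$.** Let the index $j$ attain $M$. If $\omega_j$ is light, then $M\le nT/m\le\eta/2$, and (11) follows from (19). If it is heavy, then $Q(f)\ge Q_{\rm light}(f)+\psi_j|f(\omega_j)|^2/m$. In that case (11) follows from (19) and Lemma 10(a).

**Tail of $M$.** Only a heavy frequency can make $M$ exceed $\eta$. The sum $(k/m)\sum_{j\in J}\psi_j|\omega_j|^2$ has mean at most $nh$, so Markov's inequality gives the last assertion. ∎

### A.5 Proofs of Theorems 3 and 4

We first describe $\psi$ in Example 1 with $w\equiv1$, under $\Lambda$ and then under $P$.

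**Under $\Lambda$.** Write $\omega=\sqrt{1+2/s^2}\,\xi$ and $\zeta(\xi):=(d-|\xi|^2)/\sqrt{2d}$. Expanding the logarithm in (6) gives
$$\log\psi(\omega)=\sqrt2\,\beta\,\zeta(\xi)-\beta^2+O(\beta^3/\sqrt d).\tag{20}$$
By Cramér's moderate deviation theorem (Feller, 1971, Section XVI.7), $\mathbb P(\zeta(\xi)>y)\sim1-\Phi(y)$ for $0\le y=o(d^{1/6})$.

Suppose that $m\to\infty$, $\log m=O(\log d)$ and $\beta=O(\sqrt{\log d})$. Then $\max_j\zeta(\xi_j)=\sqrt{2\log m}+o_{\mathbb P}(1)$. Also $\max_j\big||\omega_j|^2/d-1\big|\to0$ in probability. Consequently
$$\log M=\log n-\big(\sqrt{\log m}-\beta\big)^2+o_{\mathbb P}(1+\beta).\tag{21}$$

**Under $P$.** Here $\omega$ is standard Gaussian, and
$$\log\psi(\omega)=H+\frac{\sqrt{2d}}{2+s^2}\,\zeta(\omega),\qquad H:=\frac d2\log\Big(1+\frac2{s^2}\Big)-\frac d{2+s^2}=\mathrm{KL}(P\|\Lambda).\tag{22}$$
The inequality $\log(1+y)-y/(1+y)\le y^2/2$ gives $H\le\beta^2$. By (14),
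$$P\big(\log\psi>\beta^2+2\beta\sqrt t\big)\le e^{-t}.$$
For $t\ge1$, put
$$T_t:=9t\,e^{\beta^2+2\beta\sqrt t},\qquad W_t:=\sqrt{8dt}.$$
On $\{|\omega|\le W_t\}$ we have $\rho^2\le9t$. The complement has probability at most $e^{-2t}$ by (14), and $\int\rho^4dP\le6$. The Cauchy–Schwarz inequality then yields
$$h(T_t,W_t)\le9te^{-t}+\sqrt6\,e^{-t}\le12\,t\,e^{-t}.\tag{23}$$
For $w=w_0$ we have $\psi\equiv1$, and (23) holds with $\beta=0$.

**Proof of Theorem 3.** Let $\ell=\log(mR)$ and $t=\log(C'_\eta n\ell^5)$. Condition (12) reads
$$m\ge C'_\eta\,n\,\ell^5\,e^{\beta^2+2\beta\sqrt t}.$$
It implies $t\le\ell$, $W_t\le m$ and $m\ge C'_\eta nT_t\ell^4/9$. By (23), $n\,h(T_t,W_t)\le12/C'_\eta$.

For large $C'_\eta$, Theorem 2 therefore applies with $\eta/10$ in place of $\eta$. It gives $\delta\le\eta/10+4M$ with probability at least $1-\eta/10$. It also gives $M\le\eta/10$ with probability at least $1-\eta/2$. ∎

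**Proof of Theorem 4.** Suppose first that $m\le n^2$ and that $m/m_*$ is bounded away from zero. Take $t=\log(k\sqrt d)$. By (23), $k\,h(T_t,W_t)\le12t/\sqrt d\to0$. Moreover,
$$\frac m{nT_t}=\frac m{m_*}\cdot\frac{e^{2\beta(\sqrt{\log n}-\sqrt t)}}{9t},\qquad\sqrt{\log n}-\sqrt t\ge\frac{\log d}{4\sqrt{\log n}}.$$
Since $\log n=O(\log d)$, the ratio $m/(nT_t)$ grows faster than every power of $\log d$. Thus (9) holds eventually, for every fixed $\eta$. As $c\to0$, Theorem 2 gives
$$\delta=M+o_{\mathbb P}(1+M).\tag{24}$$

By (21), $M=(1+o_{\mathbb P}(1))F(m)$, where
$$F(m):=n\exp\big(-(\sqrt{\log m}-\beta)^2\big).$$
The function $F$ is decreasing for $\log m\ge\beta^2$, and $F(xm_*)\to1/x$ for each fixed $x>0$. This proves the first assertion.

For the second, pass to subsequences along which $m/m_*$ converges in $[0,\infty]$. Only the two endpoints remain.

- Suppose $m/m_*\to\infty$. If $m\le n^2$, then $M\to0$ and (24) gives $\delta\to0$. If $m>n^2$, then (12) holds eventually for every $\eta$.
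- Suppose $m/m_*\to0$. If $m\ge n/2$, then $M\to\infty$, so $\lambda_+\to\infty$ by Lemma 10(a). If $m<n/2$, then $\lambda_-=0$ by Lemma 10(b). ∎

### A.6 Proof of Theorem 5

**A uniform central limit theorem.** We claim that
$$\sup_{f\in\mathcal F}\ \sup_{y\in\mathbb R}\Big|\int_{\zeta(\omega)\le y}|f|^2\,dP-\Phi(y)\Big|\longrightarrow0.\tag{25}$$
Take any sequence $f=f^{(d)}\in\mathcal F$ and fix $z\in\mathbb R$. Completing the square gives
$$\int e^{z\zeta}|f|^2\,dP=\|f\|_{[u]}^2\int e^{z\zeta}\,dP,\qquad u=\big(1+z\sqrt{2/d}\big)^{-1}\to1.$$
The last integral tends to $e^{z^2/2}$. In the notation of Section A.1,
$$\|f_i\|_{[u]}^2=\tfrac12a_i^2\big(1+e^{-u|y_i|^2/2}\big)+\tfrac12b_i^2\big(1-e^{-u|y_i|^2/2}\big).$$
This equals $(1+o(1))\|f_i\|^2$, uniformly in $y_i$. By (18), $\|f\|_{[u]}^2\to1$.

The moment generating function of $\zeta$ under the probability measure $|f|^2P$ thus converges to the standard normal one. The distribution functions converge as well, uniformly because $\Phi$ is continuous. Since the sequence was arbitrary, (25) follows.

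Put $y_0=(\log(m/n)-\beta^2)/(\sqrt2\beta)$. Here $\beta\asymp\sqrt{\log d}$ and $H=\beta^2+o(1)$. By (22), any level $L$ with $\log L=\log(m/n)+O(\log\log d)$ satisfies
$$\{\psi\le L\}=\{\zeta\le y_0+o(1)\}.\tag{26}$$

**Lower bound in (13).** Let $T=m/(n\log^5d)$. Along a subsequence with $T<1$ we have $y_0\to-\infty$, and there is nothing to prove. Otherwise apply Proposition 9 with
$$p=\psi\,\mathbf 1\{\psi\le T/3,\ |\omega|^2\le2d\},\qquad W=\sqrt{2d}.$$
The second constraint reads $\zeta\ge-\sqrt{d/2}$. By (25) and (26), $\mathbb E\,p|f|^2=\Phi(y_0)+o(1)$ uniformly on $\mathcal F$. Hence $\lambda_-\ge\Phi(y_0)-o_{\mathbb P}(1)$.

**Upper bound in (13).** Let $L=(m/n)\log d$, and let $N$ be the number of indices with $\psi_j>L$. Since $\mathbb E\psi_j=1$, we have $\mathbb EN\le n/\log d$, so $N=o_{\mathbb P}(n)$.

Let $Q'$ be the part of $Q$ coming from the other indices. Choose an orthonormal basis $e_1,\dots,e_n$ of the real space $\mathcal V$ of Lemma 10, and put $X=n^{-1}\sum_iQ'(e_i)$. The estimate (25) passes to $L^2(P)$ limits, so $\mathbb EX=\Phi(y_0)+o(1)$.

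The functions of $\mathcal V$ that vanish at the $N$ discarded frequencies form a subspace of dimension at least $n-2N$. On this subspace $Q=Q'$, and the trace of $Q'$ is at most $nX$. Therefore
$$\lambda_-\le\frac{nX}{n-2N}=(1+o_{\mathbb P}(1))\,X.$$
Combined with the lower bound, this gives $X\ge\Phi(y_0)-o_{\mathbb P}(1)$. As $X\ge0$, we obtain $\mathbb E(\Phi(y_0)-X)_+\to0$. The value of $\mathbb EX$ then forces $\mathbb E|X-\Phi(y_0)|\to0$, and (13) follows.

**The three phases.** By (13), $\lambda_-\to0$ if $a<1+\gamma^2$, and $\lambda_-\to1$ if $a>1+\gamma^2$. By (21),
$$\frac{\log M}{\log n}\longrightarrow1-(\sqrt a-\gamma)^2.$$
This limit is positive in the middle phase, so $\lambda_+\to\infty$ there by Lemma 10(a). If $a>(1+\gamma)^2$, then (12) holds eventually for every $\eta$. ∎

### A.7 Proof of Theorem 6

Here $\Lambda=P$ and $\psi\equiv1$. Write $\omega=\sqrt S\,\xi$.

(a) Let $T=\sqrt{\log d}$, $W=\sqrt{dT}$ and $p=\mathbf 1\{S\le T/3,\ |\xi|^2\le2d\}$. Proposition 9 applies eventually, for every fixed $\eta$. It remains to show that $\mathbb E(1-p)|f|^2\to0$ uniformly on $\mathcal F$.

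By (7), the event $|\xi|^2>2d$ contributes at most
$$Ck\,\mathbb E\big[(1+|\xi|^2/d)\,\mathbf 1\{|\xi|^2>2d\}\big].$$
The expectation is exponentially small in $d$, so this tends to zero.

For $u\ge1$, equations (15), (17) and (18) give $\|f\|_{[u]}^2\le2\sum_i\|f_i\|_{[u]}^2\le Cu$. The event $S>T/3$ therefore contributes at most $C\,\mathbb E[S\mathbf 1\{S>T/3\}]$, which also tends to zero.

(b) Let $A=(\alpha-1)^\alpha/\Gamma(\alpha+1)$. The Gamma density gives $t^\alpha\,\mathbb P(S>t)\le A$, with convergence to $A$ as $t\to\infty$. Put $Y=|\omega|^2/d=S|\xi|^2/d$. The variable $|\xi|^2/d$ tends to one and has bounded moments of every order. Hence $\mathbb P(Y>t)\asymp t^{-\alpha}$ for $t\ge1$, uniformly in $d$, and
$$t^\alpha\,\mathbb P(Y>t)\to A\qquad\text{as }t,d\to\infty.$$

Suppose $x>0$. Since $M=(n/m)\max_jY_j$,
$$\mathbb P(M\le\tau)=\big(1-\mathbb P(Y>\tau m/n)\big)^m\longrightarrow\exp\big(-Ax^{1-\alpha}\tau^{-\alpha}\big).$$
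Take $T=m/(n\log^5d)$ and $W=\sqrt{dT}$. Then
$$k\,h(T,W)=k\,\mathbb E\big[(1+Y)\mathbf 1\{1+Y>T\}\big]\le CkT^{1-\alpha}=O\big(d^{-1}\log^{5(\alpha-1)}d\big).$$
So Theorem 2 gives $\delta=M+o_{\mathbb P}(1)$, and the limit law follows.

Suppose $x=0$. If $m\ge n/2$, then $m\,\mathbb P(Y>3m/n)\to\infty$. With probability tending to one we have $M>3$, and so $\lambda_+\ge2$ by Lemma 10(a). If $m<n/2$, then $\lambda_-=0$. ∎

### A.8 Proofs of Proposition 7 and Theorem 8

**Proof of Proposition 7(a).** Compare two single components at distance one. The attached $f\in\mathcal F$ satisfies $|f|^2\le2/(1-e^{-1/2})\le6$. Hence
$$\sqrt{\lambda_-}\le\sqrt{6/m}\,\sum_j\sqrt{\psi_j}.$$
A Gaussian integral gives $\mathbb E\sqrt{\psi_j}=\big(1-(1+s^2)^{-2}\big)^{d/4}$, and the claim follows. ∎

**Proof of Proposition 7(b).** The first step matches moments in logarithmic dimension, as Regev and Vijayaraghavan (2017) do in their lower bound for learning mixtures.

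Define $a$ by $64ea=e^{-2A-4}$. Increasing $\Delta$ shrinks the model, so we may assume $\Delta^2=a\log k\ge1$. Write $Q(f)=\sum_jp_j|f(\omega_j)|^2$ with $p_j\ge0$, and rescale so that $1\le Q\le A$ on $\mathcal F$.

*Step 1: a function of small norm.* Let $r=\lfloor\log_4k\rfloor$, which is at least $\frac12\log k$ for large $k$. The ball of radius $4\Delta\le R$ in $\mathbb R^r$ contains $4^r\le k$ points $\theta_i$ that are at least $\Delta$ apart. There are only $\binom{2r}r<4^r$ monomials of degree at most $r$. Hence there are real coefficients with $\sum_i|a_i|=1$ such that $\sum_ia_iF(\theta_i)=0$ for every polynomial $F$ of degree at most $r$.

In particular $\sum_ia_i=0$, so $f=\sum_ia_ie^{\imath\langle\cdot,\theta_i\rangle}$ is a multiple of an element of $\mathcal F$. In
$$\|f\|^2=\sum_{i,j}a_ia_j\,e^{-|\theta_i-\theta_j|^2/2},$$
expand the exponential to order $r-1$. The polynomial part cancels, because each of its monomials has degree at most $r$ in $\theta_i$ or in $\theta_j$. Thus
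$$\|f\|^2\le\frac{(32\Delta^2)^r}{r!}\le(64ea)^r\le k^{-A-2}.$$

*Step 2: large frequencies have small weights.* Let $u=2\log(2k)/\Delta^2$. Then
$$\|f\|_{[u]}^2\ge\sum_ia_i^2-e^{-u\Delta^2/2}\ge\frac1{2k}.$$
Put $W^2=u(2r+3\log4k)=O_A(\log k)$. By (14), the measure $\mathcal N(0,uI_r)$ gives mass at most $1/(4k)$ to $\{|z|>W\}$. Since $|f|\le1$, some $z_0\in\mathbb R^r$ with $|z_0|\le W$ has $|f(z_0)|^2\ge1/(4k)$.

Let $|\omega_j|\ge W$. As $d>r$, there is a linear isometry $O:\mathbb R^r\to\mathbb R^d$ with $O^\top\omega_j=z_0$. Placing the centers at $O\theta_i$ preserves the norm of $f$ and the separation. The upper bound on $Q$ then gives
$$p_j\le4Ak^{-A-1}.$$

*Step 3: small frequencies do not suffice.* Compare two single components that approach each other along a coordinate axis. In the limit, summing over the axes, we obtain $\sum_jp_j|\omega_j|^2\le Ad$.

For $|x|=\Delta$, the function $f_x=1-\cos\langle\cdot,x\rangle$ is attached to a difference of elements of $\mathfrak G_k$. It satisfies $\|f_x\|^2\ge(1-e^{-1/2})^2\ge1/7$. Also $f_x^2\le\min(4,\langle\omega,x\rangle^4/4)$. Average the inequality $Q(f_x)\ge1/7$ over the direction of $x$:
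$$\frac17\le\sum_{|\omega_j|<W}p_j\,\frac{\Delta^4|\omega_j|^4}{d^2}+4\sum_{|\omega_j|\ge W}p_j\le\frac{A\Delta^4W^2}d+16Am\,k^{-A-1}.$$
The first term on the right is $O_A(1/\log k)$. Hence $m\ge k^A$ for large $k$. ∎

**Proof of Theorem 8.** For item 1, choose $s$ by $2+s^2=\epsilon^2/(16\log k)$. Then $\Delta=8\sqrt{\log k}$, so $c\to0$. Also $\beta=O(\sqrt{\log k})$. Thus (12) holds eventually, for every $\eta$, with $m$ a fixed power of $k$.

For item 3, we have $\Delta\ge14\sqrt{(\log k)/3}\ge8\sqrt{\log k}$, and Theorem 3 applies with $\beta=0$.

For item 4, we have $\Delta^2\le2\epsilon^2=o(\log k)$ for every bandwidth. The inequality $\delta\le\tau$ implies $0<\lambda_+\le\frac{1+\tau}{1-\tau}\lambda_-$. Proposition 7(b), with $A$ large enough, excludes this.

For item 2, the assumption reads
$$\frac{\Delta^2}{\log k}\cdot(2+s^2)\sqrt{\frac{\log k}d}\longrightarrow0.$$
Every subsequence therefore has a further subsequence along which one of the two factors tends to zero. If it is the first, we conclude as for item 4. If it is the second, then $d/(1+s^2)^2\gg\log k$, and Proposition 7(a) gives $\lambda_-\to0$ in probability. ∎
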